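# Dimension-Free Quantization of Random-Feature MPNNs Across Graph Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nerem, Black, Vasileiou, Morris, and Wang showed that the $d$-dimensional random node features of a uniformly Lipschitz message-passing neural network (MPNN) can be replaced by $q$ colors, changing the expected output by $O(q^{-1/d})$ on graphs of every size. We remove the dimension from this rate. For mean, order-normalized sum, and bounded-degree sum aggregation, with arbitrary Lipschitz update maps, a palette of $q$ independent samples has size-uniform error $\widetilde O(q^{-1/2})$. The number of colors sufficient for accuracy $\varepsilon$ thus falls from order $\varepsilon^{-d}$ to $\widetilde O(\varepsilon^{-2})$. We prove that our bound is optimal up to logarithmic factors, and that the rate $q^{-1/d}$ cannot be improved for max aggregation. We also determine whether a fixed number of colors can suffice when the network may be redesigned. On the class of all graphs it cannot, whereas $\Delta+1$ colors suffice at every accuracy on graphs of maximum degree $\Delta$.

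## 1 Introduction

MPNNs with identical initial features cannot separate graphs that the Weisfeiler–Leman test (1-WL) fails to separate [10, 17]. Independent random node features remove this obstacle [14] and give universality on graphs of a fixed size [1]. The usual argument treats the features as unique identifiers, so the number of random bits per vertex grows with the graph.

Nerem et al. [12] showed that this growth is unnecessary for a fixed, stable network. Their central result is a size-uniform quantization theorem. Suppose the output is $L$-Lipschitz in the initial features on all graphs. Rounding each feature to a finite set of covering radius $\delta$ then changes the expected output by at most $L\delta$. Consequently, finite palettes approximate the same graph invariants as continuous features.

The palette in this theorem must cover the feature space. For features in $[0,1]^d$ with the maximum norm, accuracy $\varepsilon$ takes $(L/2\varepsilon)^d$ colors. With the 64 random coordinates used in the experiments of [12], and $\varepsilon=L/100$, this is more than $2^{361}$ colors. We ask how many colors are really needed.

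**Our work.** For networks that aggregate by averaging, the palette need not cover anything. It can be sampled once from the feature distribution and then used on all graphs. If the network has layerwise Lipschitz constant $L$ and total width $W$, and the feature space has diameter $D_K$, then
$$
\widetilde O\big(W\,(LD_K/\varepsilon)^2\big)
$$
colors suffice. For ReLU networks, one palette serves all widths, weights, and biases. In the example above, $2^{27}$ colors suffice for all such networks of depth eight, with $L$ the constant computed in [12].

The difficulty is that the graph is chosen after the palette, so infinitely many graphs test one sample. We write the error as a sum of single-vertex contributions whose weights total at most $L$. We then bound the complexity of all the functions of one feature that a graph can induce, including those at vertices whose influence tends to zero as the graph grows.

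**Contributions.**

1. *Dimension-free quantization.* We improve the rate $q^{-1/d}$ to $\widetilde O(q^{-1/2})$ for averaging networks (Theorems 1 and 2).
2. *Optimality.* We match the new rate up to logarithmic factors (Theorem 3), and show that the old rate is the correct one for max aggregation (Theorem 4).
3. *Fixed palettes.* If the network may change, $\Delta+1$ colors replace continuous features on graphs of maximum degree $\Delta$ (Theorem 5). No fixed number of colors does so on all graphs (Theorem 6).

**Related work.** The closest work is [12], whose framework we use. Gonon et al. [8] give approximation rates for random-feature networks on graphs of fixed size. Sparsifying a distribution by sampling is classical; see Althöfer [3].

Our complexity estimate uses the exponential-moment peeling of Golowich et al. [7], in the Gaussian form that Barron and Klusowski [4] derived from Vitale's comparison inequality [15]. We apply it to vector-valued maps, in the spirit of Maurer [9]. Nakhleh and Nowak [11] also apply contraction separately to each member of a finite family of activations. These works bound the complexity of function classes on a fixed input space. In Theorem 1, the network is fixed and the supremum runs over graphs with arbitrarily many random inputs.

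## 2 Formal Framework

### 2.1 Averaging MPNNs

Let $\mathcal G$ be a class of finite nonempty graphs, and let $\rho$ be a probability distribution on a compact set $K\subset\mathbb R^d$ of diameter $D_K$. Unmarked norms are Euclidean or spectral, and $\sigma$ denotes ReLU.

An *averaging MPNN* of depth $D$ sets $h^{(0)}(u)=x_u$ and computes, for $\ell=1,\dots,D$,
$$
\begin{aligned}
a^{(\ell)}(u)&=U_\ell\, h^{(\ell-1)}(u)+A_\ell\sum_{u'\in V(G)}P_G^{(\ell)}(u,u')\,h^{(\ell-1)}(u')+b_G^{(\ell)}(u),\\
h^{(\ell)}(u)&=\Phi_\ell\big(a^{(\ell)}(u)\big).
\end{aligned}
$$
The final states are scalars, and the output $F(G,x)$ is their mean. Each matrix $P_G^{(\ell)}$ is nonnegative, has row sums at most one, and does not depend on $x$. Each $\Phi_\ell$ is an arbitrary 1-Lipschitz map from $\mathbb R^{w_\ell}$ to a Euclidean space. A larger Lipschitz constant can be absorbed into $U_\ell$, $A_\ell$, and the bias. The biases are uniformly bounded, and they depend on $(G,u)$ only through deterministic node attributes, if there are any.

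This covers mean and order-normalized sum aggregation. It covers sums on graphs of maximum degree $\Delta$ by moving a factor $\Delta$ into $A_\ell$. A Lipschitz readout after mean pooling is one more layer, with $P_G^{(\ell)}\equiv1/|V(G)|$.

Define the *layerwise Lipschitz constant* $L$ and the *total width* $W$ by
$$
L_\ell=\prod_{j\le\ell}\big(\|U_j\|+\|A_j\|\big),\qquad L=L_D,\qquad W=\sum_{\ell=1}^D w_\ell .
$$
Then $|F(G,x)-F(G,x')|\le L\max_v\|x_v-x'_v\|$ on every graph. That is, $F$ is uniformly $L$-Lipschitz in the sense of [12].

Let $B\ge1$ be such that, for each $\ell$, all values of $a^{(\ell)}(u)$ arising from graphs in $\mathcal G$ and features in $K$ lie in one ball of radius $BL_\ell D_K$. Such a $B$ exists whenever $LD_K>0$. For mean aggregation on graphs without attributes or isolated vertices, we may take $B=1$, because a constant input gives the same state at every vertex of every graph.

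A network is a *ReLU MPNN* if each $\Phi_\ell$ is coordinatewise ReLU or the identity. For these networks we also use the maximum-norm Lipschitz constant established in [12],
$$
L_\infty=\prod_{\ell=1}^D\big(\|U_\ell\|_{\infty\to\infty}+\|A_\ell\|_{\infty\to\infty}\big).
$$
We keep this notation when the average is replaced by a coordinatewise maximum over neighbors.

### 2.2 Palettes and size-uniform error

A *$q$-color palette* is a probability distribution $\nu$ supported on at most $q$ points of $K$. Nearest-point rounding is one way to obtain a palette. Write $\overline F_\mu(G)$ for the expected output when the vertex features are independent with law $\mu$, and define
$$
\operatorname{err}(F,\nu)=\sup_{G\in\mathcal G}\big|\overline F_\nu(G)-\overline F_\rho(G)\big|.
$$
The quantization theorem of [12] gives $\operatorname{err}(F,\nu)\le L\delta$ for rounding to a set of covering radius $\delta$. On the cube, the smallest covering radius of $q$ points has order $D_Kq^{-1/d}$.

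## 3 Quantization Bounds

In this section the network stays fixed, and only the law of its features changes.

### 3.1 From covering to sampling

**Theorem 1 (Dimension-free quantization).** *Let $F$ be an averaging MPNN, and let $\nu$ be the empirical distribution of $q$ independent samples from $\rho$. Then*
$$
\mathbb E\,\operatorname{err}(F,\nu)\le 15\,LD_K\sqrt{\frac{W\log(2Bq)}{q}} .
$$
*In particular, for $0<\varepsilon\le LD_K$, error $\varepsilon$ is attained by a palette of size*
$$
O\!\left(\frac{WL^2D_K^2}{\varepsilon^2}\log\frac{2BWLD_K}{\varepsilon}\right).
$$

The supremum over graphs is inside the expectation, so one sampled palette serves all graph sizes. The rate improves on $q^{-1/d}$ for every $d\ge3$.

For ReLU networks, we can also remove the dependence on widths and biases, and choose the palette before the weights.

**Theorem 2 (One palette for all ReLU networks).** *Let $K\subseteq[0,1]^d$. For all $q,D\ge1$, there is a $q$-color palette $\nu$, depending only on $\rho$, $q$, and $D$, such that every averaging ReLU MPNN $F$ of depth $D$ satisfies*
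$$
\operatorname{err}(F,\nu)\le 8\,L_\infty\sqrt{\frac{D\log(2q)+\log d}{q}} .
$$

Covering the cube takes about $d\log_2(L_\infty/\varepsilon)$ bits per vertex. Theorem 2 reduces the leading term to $2\log_2(L_\infty/\varepsilon)$. Both theorems are proved in Appendix A.

### 3.2 Optimality of the rate

Choosing the colors and their probabilities carefully does not improve the exponent, even for uniform features on a cube of logarithmic dimension.

**Theorem 3 (Lower bounds for averaging).** *Let $q\ge2$, let $d=\lceil\log_2(2q)\rceil$, and let $\rho$ be uniform on $[0,1]^d$.*

*(i) For every power of two $t\le q$, there is an averaging MPNN on attributed graphs, with $L=B=1$ and $W=t+5d$, for which every $q$-color palette has*
$$
\operatorname{err}(F,\nu)\ge\frac1{28(d+1)}\sqrt{\frac tq}.
$$

*(ii) On graphs without attributes, this bound holds with $t=1$ for a network with $L=2$, $W=2d+1$, and $B\le2(4q)^4$.*

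*(iii) For every $q$-color palette, some depth-two ReLU MPNN with $L_\infty>0$ has $\operatorname{err}(F,\nu)\ge L_\infty/(66d^2\sqrt q)$.*

For $t\ge d$, part (i) matches Theorem 1 within a factor $O(\log^2q)$. Part (iii) shows that the exponent in Theorem 2 is also optimal.

### 3.3 Max aggregation

The theorem of [12] also applies to max and min aggregation, and it allows any uniform Lipschitz constant in place of the layerwise one. Neither extension is possible for a dimension-free rate.

**Theorem 4 (The covering rate is optimal in general).** *Let $d,q\ge1$, and let $\rho$ be uniform on $[0,1]^d$. There is a max-aggregation ReLU MPNN of depth four and width $2d$, with $L_\infty=4$, for which every $q$-color palette has*
$$
\operatorname{err}(F,\nu)\ge\frac{(25q)^{-1/d}}{4e}
$$
*on the class of stars. The same bound holds for a mean-aggregation MPNN with $W=O(d)$ and $B=1$ that is uniformly $4$-Lipschitz.*

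Min aggregation is covered by changing signs. The proof exploits the fact that a maximum detects one color collision among many neighbors, while an average gives that collision little weight. Theorems 3 and 4 are proved in Appendix B.

## 4 Fixed Palettes

To approximate a graph invariant, we may change the network as well as its features. The reduction in [12] lets the palette size depend on the target, the accuracy, and the model. On bounded-degree graphs, all three dependencies can be removed. Graphs in this section have no attributes, and colors may be encoded by any vectors.

**Theorem 5 ($\Delta+1$ colors suffice).** *Let $\Delta\ge1$. Let $F$ be a finite-depth MPNN that aggregates over neighbors by mean, sum, max, or min, and outputs the mean of integrable scalar vertex states. Its independent features may have any common law $\rho$. For every $\varepsilon>0$, there are a sum-aggregation ReLU MPNN $F'$ and a distribution $\nu$ on $\Delta+1$ colors such that*
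$$
|\overline{F'}_\nu(G)-\overline F_\rho(G)|\le\varepsilon
$$
*for every graph $G$ of maximum degree at most $\Delta$.*

Here $F$ need not be Lipschitz. Higher accuracy comes from making one color rarer and the output weights larger. The construction therefore saves colors at the cost of more trials for estimating the expectation.

Some restriction on the graph class is necessary.

**Theorem 6 (No fixed palette suffices on all graphs).** *For every $q\ge2$, there is a $[0,1]$-valued mean-aggregation ReLU MPNN $F$, with $\rho$ uniform on $[0,1]$, that has the following property. Let $F'$ be any MPNN with continuous updates, mean, max, min, or order-normalized sum aggregation, and a continuous readout after mean pooling. Then every distribution $\nu$ on at most $q$ colors satisfies*
$$
\sup_G|\overline{F'}_\nu(G)-\overline F_\rho(G)|\ge\tfrac14 .
$$

The proof encodes orderings of $q+2$ hub vertices by many parallel paths, whose own colors average out. A repeated hub color then hides the parity of the orderings. Both theorems are proved in Appendix C.

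## 5 Conclusions

The cost of quantizing random features depends on the aggregation. Averaging networks need about $\varepsilon^{-2}$ colors, while max aggregation can require order $\varepsilon^{-d}$. If the network may be redesigned, a fixed number of colors suffices on each bounded-degree class but not on all graphs.

We have not optimized the logarithmic factors or the dependence on depth and degree. Our lower bounds for averaging use dimension of order $\log q$, and do not determine the exact exponent in each fixed dimension.

## Appendix A. Quantization by Sampling

We write $\mu f=\int f\,d\mu$.

### A.1 Iterated convex hulls

A *contraction* is a 1-Lipschitz map between Euclidean spaces that sends $0$ to $0$. For a family $\Psi$ of contractions and a class $\mathcal C$ of maps on $K$, put
$$
\Psi*\mathcal C=\operatorname{conv}\{\psi\circ f:\psi\in\Psi,\ f\in\mathcal C\}.
$$
The next lemma is a vector-valued form of the peeling argument in [4, 7].

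**Lemma 7.** *Start with the convex hull of $N_0$ continuous maps from $K$ to a Euclidean unit ball. Apply the operation $*$ with finite families of sizes $N_1,\dots,N_k$, obtaining a class $\mathcal C$ of scalar functions. Put $N=N_0N_1\cdots N_k$. The empirical distribution $\nu$ of $q$ independent samples from $\rho$ satisfies*
$$
\mathbb E\sup_{f\in\mathcal C}|\nu f-\rho f|\le2\sqrt{\frac{\pi\log(2N)}q}.
$$

*Proof.* Fix the samples $z_1,\dots,z_q$ and a number $\theta>0$. For a uniformly bounded class $\mathcal H$ of vector-valued maps, define
$$
M(\mathcal H)=\mathbb E\sup_{f\in\mathcal H}\exp\Big(\theta\sum_{i=1}^q\langle g_i,f(z_i)\rangle\Big),
$$
where the $g_i$ are independent standard Gaussian vectors of the appropriate dimension.

We first show that $M(\psi\circ\mathcal H)\le M(\mathcal H)$ for every contraction $\psi$. By separability and monotone convergence, we may assume that $\mathcal H$ is finite. Consider the independent Gaussian processes
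$$
X_f=\sum_i\langle g'_i,\psi(f(z_i))\rangle,\qquad Y_f=\sum_i\langle g_i,f(z_i)\rangle,
$$
and let $\Gamma=\operatorname{Cov}Y-\operatorname{Cov}X$. Since $\psi$ is a contraction, $\Gamma_{ff}\ge0$ and $\Gamma_{ff}+\Gamma_{f'f'}-2\Gamma_{ff'}\ge0$.

For $\beta>\theta$, set $S(x)=(\sum_fe^{\beta x_f})^{\theta/\beta}$ and $p_f=e^{\beta x_f}/\sum_{f'}e^{\beta x_{f'}}$. Differentiation gives
$$
\sum_{f,f'}\Gamma_{ff'}\,\partial_f\partial_{f'}S
=\theta S\Big[\theta\sum_fp_f\Gamma_{ff}+\frac{\beta-\theta}2\sum_{f,f'}p_fp_{f'}\big(\Gamma_{ff}+\Gamma_{f'f'}-2\Gamma_{ff'}\big)\Big]\ge0 .
$$
By Gaussian integration by parts, the derivative of $r\mapsto\mathbb ES(\sqrt r\,Y+\sqrt{1-r}\,X)$ is half the expectation of this expression. Hence $\mathbb ES(X)\le\mathbb ES(Y)$, and letting $\beta\to\infty$ proves the comparison.

Convex hulls do not change $M$, and $M$ is subadditive under unions. Therefore $M(\Psi*\mathcal H)\le|\Psi|\,M(\mathcal H)$. The initial class has $M\le N_0e^{\theta^2q/2}$, so
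$$
M(\mathcal C\cup-\mathcal C)\le2Ne^{\theta^2q/2}.
$$
Jensen's inequality and optimization over $\theta$ give $\mathbb E\sup_{f\in\mathcal C}|\sum_ig_if(z_i)|\le\sqrt{2q\log(2N)}$. The lemma now follows from the standard Gaussian symmetrization inequality
$$
\mathbb E\sup_f|\nu f-\rho f|\le\frac{\sqrt{2\pi}}q\,\mathbb E\sup_f\Big|\sum_ig_if(z_i)\Big| .\qquad\square
$$

### A.2 Normalization and influences

If $LD_K=0$, the error vanishes. Otherwise, divide the states and pre-activations of layer $\ell$ by $L_\ell D_K$, with $L_0=1$. The map $a\mapsto\Phi_\ell(sa)/s$ is 1-Lipschitz for every $s>0$, and translations can be absorbed into $\Phi_\ell$ and the bias. We may therefore assume
$$
D_K=1,\qquad\|U_\ell\|+\|A_\ell\|=1,\qquad\|a^{(\ell)}(u)\|\le B .
$$
The error is then at most one, so Theorem 1 is immediate if $q=1$ or $W>q$. From now on, $q\ge2$ and $D\le W\le q$.

For a graph $G$, let $I_0$ be the identity matrix on $V(G)$, and define
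$$
I_\ell=\big(\|U_\ell\|I_0+\|A_\ell\|P_G^{(\ell)}\big)I_{\ell-1},\qquad
\lambda_v=\frac1{|V(G)|}\sum_uI_D(u,v).
$$
Each $I_\ell$ is nonnegative with row sums at most one, so $\sum_v\lambda_v\le1$. These weights do not depend on the features. Induction over the layers with the triangle inequality gives, in the original scale,
$$
|F(G,x)-F(G,x')|\le L\sum_v\lambda_v\|x_v-x'_v\| .\tag{1}
$$

### A.3 Functions of a single feature

A vertex of small influence probes $\Phi_\ell$ at a small scale. The rescaled increments of a Lipschitz map need not form a totally bounded family, so we first smooth the network.

Replace $\Phi_\ell$ by $\widetilde\Phi_\ell(a)=\mathbb E\,\Phi_\ell(a+q^{-3}g)$, where $g$ is standard Gaussian. This map is smooth and 1-Lipschitz, and it differs from $\Phi_\ell$ by at most $q^{-3}\sqrt{w_\ell}\le q^{-2}$. Its Jacobian $J_\ell$ satisfies
$$
\|J_\ell(a)-J_\ell(a')\|\le q^3\|a-a'\| .\tag{2}
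$$
Indeed, $J_\ell$ is a Gaussian average of matrices of norm at most one, and the two Gaussian densities have $L^1$ distance at most $q^3\|a-a'\|$.

All states and pre-activations change by at most $Dq^{-2}\le1/q$. The smoothed network $\widetilde F$ therefore has pre-activations of norm at most $2B$, and
$$
\operatorname{err}(F,\nu)\le\operatorname{err}(\widetilde F,\nu)+2/q .\tag{3}
$$

Let $\Psi_\ell$ consist of the maps
$$
\psi_{y,t}(s)=\int_0^1J_\ell(y+rts)\,s\,dr,\qquad\|y\|\le2B,\quad0\le t\le1 .
$$
They satisfy
$$
\widetilde\Phi_\ell(y+ts)=\widetilde\Phi_\ell(y)+t\,\psi_{y,t}(s).\tag{4}
$$
Each is a contraction, by (4) for $t>0$ and because $\psi_{y,0}=J_\ell(y)$.

Write $\widehat U_\ell=U_\ell/\|U_\ell\|$ and $\widehat A_\ell=A_\ell/\|A_\ell\|$, leaving a zero matrix unchanged. Fix $z_0\in K$ and define
$$
\mathcal C_0=\{z\mapsto z-z_0\},\qquad
\mathcal C_\ell=\Psi_\ell*\big(\{\widehat U_\ell,\widehat A_\ell\}*\mathcal C_{\ell-1}\big).
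$$
These classes are convex and do not depend on the graph. Their members map $K$ into the unit ball.

**Lemma 8.** *Fix a graph $G$, a vertex $v$, and features in $K$ at all other vertices. As a function of $z=x_v$, every state of $\widetilde F$ has the form*
$$
h^{(\ell)}(u;z)=h^{(\ell)}(u;z_0)+I_\ell(u,v)\,f(z)\qquad\text{for some }f\in\mathcal C_\ell .
$$

*Proof.* The claim holds for $\ell=0$. Suppose it holds at layer $\ell-1$, with functions $f_{u'}$ for $u'\in V(G)$. Put $y=a^{(\ell)}(u;z_0)$. Then $a^{(\ell)}(u;z)-y$ equals
$$
\|U_\ell\|\,I_{\ell-1}(u,v)\,\widehat U_\ell f_u(z)
+\sum_{u'}\|A_\ell\|\,P_G^{(\ell)}(u,u')\,I_{\ell-1}(u',v)\,\widehat A_\ell f_{u'}(z).
$$
The scalar coefficients are nonnegative and sum to $t=I_\ell(u,v)\le1$. Hence $a^{(\ell)}(u;z)=y+tf'(z)$ for some $f'\in\{\widehat U_\ell,\widehat A_\ell\}*\mathcal C_{\ell-1}$. If $t=0$, any member of this class will do. By (4), we may take $f=\psi_{y,t}\circ f'$. $\square$

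### A.4 Proof of Theorem 1

By Lemma 8 and convexity of $\mathcal C_D$, the output of $\widetilde F$ as a function of $x_v$ is a constant plus $\lambda_vf(x_v)$, with $f\in\mathcal C_D$.

Change the feature law from $\rho$ to $\nu$ one vertex at a time, as in Lindeberg's replacement method. Conditioning on the other features shows that the step at $v$ changes the expected output by at most $\lambda_v\sup_{f\in\mathcal C_D}|\nu f-\rho f|$. Summing over $v$ gives, for every palette $\nu$,
$$
\operatorname{err}(\widetilde F,\nu)\le\sup_{f\in\mathcal C_D}|\nu f-\rho f| .\tag{5}
$$

It remains to make the families $\Psi_\ell$ finite. By (2), for $\|s\|\le1$,
$$
\|\psi_{y,t}(s)-\psi_{y',t'}(s)\|\le q^3\big(\|y-y'\|+|t-t'|\big).
$$
Take nets of radius $q^{-5}/2$ for $y$ and for $t$. They give a subfamily $\Psi'_\ell$ that approximates each member of $\Psi_\ell$ within $q^{-2}$ on the unit ball, with
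$$
|\Psi'_\ell|\le(1+8Bq^5)^{w_\ell}(q^5+1)\le(2Bq)^{10w_\ell}.
$$
Define $\mathcal C'_D$ as before, using these subfamilies. Contractions and convex combinations do not enlarge uniform errors. Every member of $\mathcal C_D$ is therefore uniformly within $Dq^{-2}\le1/q$ of a member of $\mathcal C'_D$.

Lemma 7 applies to $\mathcal C'_D$ with
$$
\log(2N)\le(D+1)\log2+10W\log(2Bq)\le11W\log(2Bq).
$$
Together with (3) and (5), this gives
$$
\mathbb E\operatorname{err}(F,\nu)\le2\sqrt{\frac{11\pi W\log(2Bq)}q}+\frac4q\le15\sqrt{\frac{W\log(2Bq)}q}.
$$
Undoing the normalization multiplies the bound by $LD_K$. $\square$

### A.5 Proof of Theorem 2

The error is at most $L_\infty$, so we may assume $L_\infty>0$, $q\ge2$, and $D\le q$. By positive homogeneity, rescale the network so that $\|U_\ell\|_{\infty\to\infty}+\|A_\ell\|_{\infty\to\infty}=1$ for each $\ell$. Define $I_\ell$ and $\lambda_v$ with these norms.

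Let $\Psi$ consist of the scalar contractions $\psi_c(s)=\sigma(s+c)-\sigma(c)$ with $|c|\le1$. For $y\in\mathbb R$, $t>0$, and $|s|\le1$,
$$
\sigma(y+ts)=\sigma(y)+t\,\psi_c(s),\tag{6}
$$
where $c$ is $y/t$ clipped to $[-1,1]$. Identity layers are covered by $\psi_1$, which is the identity on $[-1,1]$. Define the scalar classes
$$
\mathcal C_0=\operatorname{conv}\{z\mapsto(z-z_0)_j:1\le j\le d\},\qquad
\mathcal C_\ell=\Psi*\big(\{\pm\mathrm{id}\}*\mathcal C_{\ell-1}\big).
$$
They depend on neither the network nor the graph.

Lemma 8 holds for each coordinate of the unsmoothed network with these classes. In the induction step, a coordinate of $a^{(\ell)}(u;z)-a^{(\ell)}(u;z_0)$ is a linear combination of members of $\mathcal C_{\ell-1}$. The absolute values of its coefficients sum to at most $I_\ell(u,v)$, so it belongs to $I_\ell(u,v)\,(\{\pm\mathrm{id}\}*\mathcal C_{\ell-1})$. Equation (6) completes the step. The replacement argument now gives
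$$
\operatorname{err}(F,\nu)\le L_\infty\sup_{f\in\mathcal C_D}|\nu f-\rho f|
$$
for all the networks simultaneously.

Since $|\psi_c-\psi_{c'}|\le|c-c'|$, restricting $c$ to a grid of $2q^2+1$ points approximates every member of $\mathcal C_D$ within $1/q$. Lemma 7 applies with $2N\le2d(4q^2+2)^D\le d(2q)^{3D}$. The expectation of the supremum is thus at most
$$
2\sqrt{\frac{3\pi(D\log(2q)+\log d)}q}+\frac2q\le8\sqrt{\frac{D\log(2q)+\log d}q}.
$$
Some sample attains this bound. $\square$

## Appendix B. Lower Bounds on Palette Size

### B.1 Proof of Theorem 3

**Test functions.** Divide the cube into $n=2^d$ cells of side $1/2$, so that $2q\le n<4q$. For a cell $Q$, let $\beta_Q(z)=\operatorname{dist}(z,\mathbb R^d\setminus Q)$. For $s\in\{\pm1\}^n$, the function $f_s=\sum_Qs_Q\beta_Q$ is 1-Lipschitz and satisfies $|f_s|\le1/4$.

The distance from a uniform point of a cell to its boundary is the minimum of $d$ independent uniform variables on $[0,1/4]$. Hence $\rho\beta_Q=1/(4n(d+1))$. A $q$-color palette $\nu$ misses the interiors of at least $n/2$ cells. The vector $e$ with entries $e_Q=\nu\beta_Q-\rho\beta_Q$ therefore satisfies
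$$
\|e\|_1\ge\frac1{8(d+1)},\qquad\nu f_s-\rho f_s=\langle s,e\rangle .
$$

Split the cells into $t$ blocks of size $m=n/t$, a power of two. There is a four-wise independent vector $r$ of $m$ uniform signs with at most $m^4$ possible values [2]. For example, evaluate a uniform polynomial of degree at most three at all points of $\mathbb F_m$, and apply a nontrivial additive character.

For $y\in\mathbb R^m$, we have $\mathbb E\langle r,y\rangle^2=\|y\|^2$ and $\mathbb E\langle r,y\rangle^4\le3\|y\|^4$. As in [5], Hölder's inequality gives
$$
\mathbb E|\langle r,y\rangle|\ge\|y\|/\sqrt3\ge\|y\|_1/\sqrt{3m}.
$$
Let $\Sigma$ contain all vectors $(\pm r,\dots,\pm r)$, over all values of $r$ and all choices of one sign per block. This set does not depend on $\nu$, and $|\Sigma|\le m^42^t\le2^{4d+t}$. Apply the last inequality to each block of $e$ and sum. Choosing the best $r$ and the best signs gives
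$$
\max_{s\in\Sigma}(\nu f_s-\rho f_s)\ge\frac{\|e\|_1}{\sqrt{3m}}\ge\frac1{28(d+1)}\sqrt{\frac tq}.\tag{7}
$$

Suppose that points $y_s$, for $s\in\Sigma$, have pairwise distances at least $1/2$. Then $(z,y_s)\mapsto f_s(z)$ is 1-Lipschitz, because $|f_s|\le1/4$. By McShane's extension theorem, it extends to a 1-Lipschitz function $\Phi$ on the whole space.

**Part (i).** By volume, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^{4d+t}$ has at least $2^{4d+t}$ points. Choose the $y_s$ from such a set and use them as node attributes. The one-layer network that evaluates $\Phi$ on the feature and the attribute has $L=B=1$ and $W=5d+t$. On a single vertex with attribute $y_s$, its output is $f_s(x)$. Apply (7).

**Part (ii).** Take $t=1$ and write $\Sigma=\{s_1,\dots,s_M\}$, where $M\le2(4q)^4$. Put $y_{s_j}=j/2$. The first layer appends the constant $M$ to the feature. Using order-normalized sum aggregation, the second layer computes
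$$
\Phi\big(x_u,\ M\deg(u)/|V(G)|\big).
$$
This network has $L=2$ and $W=2d+1$, and we may take $B=M$. On a $j$-regular graph with $2M$ vertices, its expected output under a feature law $\mu$ is $\mu f_{s_j}$. Apply (7) again.

**Part (iii).** We use Welch's argument [16]. Consider the Gram matrix in $L^2(\nu)$ of the $n$ characters $z\mapsto \exp(2\pi i\langle\omega,z\rangle)$ with $\omega\in\{0,1\}^d$. It has unit diagonal and rank at most $q$, so its squared Frobenius norm is at least $n^2/q$. Since $n\ge2q$, some off-diagonal entry has modulus at least $1/\sqrt{2q}$.

Thus, for some nonzero $\omega\in\{-1,0,1\}^d$ and some phase $\vartheta$, the function $f(z)=\cos(2\pi\langle\omega,z\rangle+\vartheta)$ satisfies $\rho f=0$ and $\nu f\ge1/\sqrt{2q}$.

The variable $\langle\omega,z\rangle$ ranges over an interval of length at most $d$. By Taylor's formula with integral remainder, $f$ is a constant plus a uniform limit of linear combinations of units $\sigma(\langle\omega,z\rangle-c)$. The absolute values of the coefficients sum to at most $2\pi+4\pi^2d$. These are depth-two networks on a single vertex with $L_\infty\le46d^2$. Since $46\sqrt2<66$, a sufficiently close approximation proves the claim. $\square$

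### B.2 Proof of Theorem 4

Put $\tau=(25q)^{-1/d}/(2e)$, and let $m(u)$ be the coordinatewise maximum of the features at the neighbors of $u$. The first layer computes the $2d$ values $\sigma(\pm(x_u-m(u))_j)$. The second computes
$$
h(u)=\sigma\big(\tau-\|x_u-m(u)\|_1/d\big).
$$
Each of the last two layers replaces a state by the maximum of the neighboring states. This network has $L_\infty=4$, and its output lies in $[0,\tau]$. Evaluate it on the star with $4q$ leaves. The final state of each leaf is the maximum of $h$ over all leaves.

Under $\rho$, the vectors $x_u$ and $m(u)$ are independent. The volume of an $\ell_1$ ball gives
$$
\Pr(h(u)>0)\le\frac{(2d\tau)^d}{d!}\le(2e\tau)^d=\frac1{25q}.
$$
There are at most $5q$ vertices, so the expected output is at most $\tau/5$.

Now let $\nu$ have color probabilities $p_1,\dots,p_q$. The probability that no leaf has the color of the center is
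$$
\sum_ip_i(1-p_i)^{4q}\le\frac1{4e}<\frac1{10}.
$$
Outside this event, every leaf has final state $\tau$, and the output is at least $4\tau/5$. The two expectations therefore differ by at least $0.72\tau-0.2\tau>\tau/2$.

For the second statement, replace each maximum over neighbors by
$$
\frac1\beta\log\Big(\frac1{\deg u}\sum_{u'\sim u}e^{\beta y_{u'}}\Big),
$$
applied coordinatewise. This operation is nonexpansive in the maximum norm, so the network remains uniformly 4-Lipschitz. It is a mean aggregation between two maps that are Lipschitz on the relevant compact intervals. After clipping their arguments to those intervals, we obtain an averaging MPNN with $W=O(d)$, and $B=1$ on stars. As $\beta\to\infty$, its output on the chosen star converges to the previous output, uniformly in the features. For large $\beta$, the gap is therefore at least $\tau/2$ for every $q$-color palette. $\square$

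## Appendix C. Approximation with a Fixed Palette

We use the standard fact that a ReLU multilayer perceptron can interpolate any function on a finite set. In particular, for finitely many colors and bounded degree, a sum-aggregation ReLU MPNN can compute any function of a vertex's finite-depth 1-WL pattern exactly [10, 17].

### C.1 Proof of Theorem 5

Let $r$ be the depth of $F$. Let $\mathcal B$ be the finite set of isomorphism types of connected rooted graphs with maximum degree at most $\Delta$ and all vertices within distance $r$ of the root. The expected final state at $v$ depends only on the induced rooted ball $B_r(G,v)$. Hence, for some $\varphi:\mathcal B\to\mathbb R$,
$$
\overline F_\rho(G)=\frac1{|V(G)|}\sum_v\varphi\big(B_r(G,v)\big).
$$

**A coloring that identifies a ball.** For $H\in\mathcal B$, we use a breadth-first coloring of the kind used for distinguishing numbers [6]. Give the root color $0$. Run breadth-first search from the root, and give the children of each vertex distinct colors from $\{1,\dots,\Delta\}$. Call this coloring $c_H$.

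The stable 1-WL partition of $(H,c_H)$ is discrete. The root is a singleton class. Suppose that all vertices discovered before the search processes $u$ are singleton classes, including $u$ itself. The undiscovered neighbors of $u$ then form a union of classes. Their colors are distinct, so they are singletons too.

Now let $(H',c')$ be a colored member of $\mathcal B$ whose root is its only vertex of color $0$. Suppose that its root has the same 1-WL pattern at all depths as the root of $(H,c_H)$. By connectivity, the two graphs have the same stable classes, with the same numbers $m_{CC'}$ of neighbors in class $C'$ of a vertex in class $C$.

In each graph, $|C|\,m_{CC'}=|C'|\,m_{C'C}$, and the root class has size one. Corresponding classes therefore have equal sizes. They are all singletons, so the colored graphs are isomorphic. Since there are finitely many colored balls, one finite depth $T$ suffices for all these comparisons.

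**A rare root color.** Give color $0$ probability $p$, and make the other $\Delta$ colors equally likely. Rare events that affect a single vertex are also used in [13].

Define $\tau_H(v)\in\{0,1\}$ as follows. In $r$ rounds, mark all vertices within distance $r$ of a vertex of color $0$. Then run $T$ rounds of 1-WL, from the initial colors, on the subgraph induced by the marked vertices. Set $\tau_H(v)=1$ if $v$ has color $0$ and its pattern is that of the root of $(H,c_H)$. This is a function of the depth-$(r+T)$ pattern of $v$.

Let $N$ bound the number of vertices in a ball of radius $2r+1$. Given that $v$ has color $0$, with probability at least $1-Np$ no other vertex within distance $2r+1$ has color $0$. On this event, the marked component of $v$ is $B_r(G,v)$, and its other colors are independent and uniform on $\{1,\dots,\Delta\}$. The conditional probability that $\tau_H(v)=1$ is then $\kappa_H\mathbf 1\{B_r(G,v)\cong H\}$, where $\kappa_H>0$ depends only on $H$, $c_H$, and $\Delta$. Thus
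$$
\left|\frac{\mathbb E\,\tau_H(v)}{p\,\kappa_H}-\mathbf 1\{B_r(G,v)\cong H\}\right|\le\frac{Np}{\kappa_H}.
$$
Let $F'$ have final vertex state $\sum_H\varphi(H)\tau_H(v)/(p\kappa_H)$. Its error is at most $Np\sum_H|\varphi(H)|/\kappa_H$ on every graph of maximum degree at most $\Delta$. Taking $p$ small proves the theorem. $\square$

### C.2 Proof of Theorem 6

**The graph pairs.** Let $m=q+2$, and create $m$ hub vertices. For a permutation $\pi$ of the hubs and $j\in\{1,2\}$, a *$(\pi,j)$-path* is a new path $v_1,\dots,v_{m+j}$ in which $v_i$ is joined to hub $\pi(i)$ for each $i\le m$. Its last $j$ vertices form its *tail*.

Both $G_N$ and $H_N$ contain $N$ copies of the $(\pi,1)$-path for every even $\pi$. In addition, $G_N$ contains $N$ copies of the $(\pi,2)$-path for every even $\pi$, and $H_N$ contains $N$ copies for every odd $\pi$.

**Limit states.** Fix a network of the kind in the theorem, a finite palette with positive probabilities, and a coloring $\chi$ of the hubs. As $N\to\infty$, the frequency of each coloring $c$ among the copies of a given path converges in probability to its positive product probability. Copies with the same coloring have the same states.

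By induction over the layers and continuity of the updates, the state of each hub converges in probability to a deterministic limit. So does the state of $v_i$ in a $(\pi,j)$-path colored by $c$. For max and min aggregation, this uses that every coloring $c$ occurs with probability tending to one. For order-normalized sums, the aggregate at a path vertex tends to zero. At a hub it tends to a fixed multiple of the limiting mean, with the same multiple in both graphs. All states are bounded independently of $N$, so the expected outputs converge as well.

**At most $q$ colors do not separate the pairs.** Fix $\chi$. We claim that the limit state of a hub $a$ depends only on $\chi(a)$, and that of a path vertex $v_i$ depends only on $(i,j,c,\chi\circ\pi)$. Moreover, the functions describing these states are the same for both graph sequences.

The claim holds initially. The update at a path vertex preserves it, because the color of the adjacent hub is part of the word $\chi\circ\pi$.

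For the update at a hub $a$, note that two of the other $q+1$ hubs have the same color. Let $\gamma$ transpose them. The map $\pi\mapsto\gamma\pi$ exchanges even and odd permutations and preserves
$$
\big(\pi^{-1}(a),\ \chi\circ\pi\big).
$$
This pair therefore has the same law for a uniform even permutation, a uniform odd permutation, and a uniform unrestricted permutation. The last law depends on $a$ only through $\chi(a)$. Hence the limiting distribution of neighbor states at $a$ is the same in both graphs and depends only on $\chi(a)$. This proves the claim.

The same bijection shows that the pooled states have equal limits. Averaging over $\chi$, we obtain
$$
\overline{F'}_\nu(G_N)-\overline{F'}_\nu(H_N)\longrightarrow0\tag{8}
$$
for every $F'$ and $\nu$ as in the theorem.

**Continuous features separate the pairs.** First use $m^2$ equally likely one-hot colors. At each layer, the limit states and aggregates take finitely many values. By interpolation, it suffices to describe the computation on these values.

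At a hub, the mean of the neighboring colors has $m^2$ positive coordinates. At a path vertex, it has at most three. Hubs can therefore recognize themselves. Every other vertex then learns whether it has a hub neighbor, and if so, that hub's color.

A mean of indicator vectors determines their coordinatewise OR, so information can be flooded along each path while the hubs send zero. Tail vertices are the path vertices with no hub neighbor. Distance to the tail determines the position of every other path vertex, and $j=2$ exactly when two tail vertices are adjacent. Each vertex of a path thus learns $j$ and the word $\chi\circ\pi$.

Let $s(\chi\circ\pi)$ be the sign of the permutation that sorts this word, or zero if a color repeats. Each path vertex sends $s(\chi\circ\pi)$ in coordinate $j$ of a vector in $\mathbb R^2$, with the other coordinate zero. The mean at every hub is
$$
\tfrac12s(\chi)\,(1,1)\ \text{ on }G_N,\qquad\tfrac12s(\chi)\,(1,-1)\ \text{ on }H_N .
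$$
The hubs take the absolute value of the sum of the two coordinates and flood this bit to all vertices. Finally, we clip the vertex outputs to $[0,1]$. The expected output tends to zero on $H_N$. On $G_N$ it tends to
$$
\Pr(\chi\text{ is injective})\ge1-\binom m2\Big/m^2>\tfrac12 .
$$

To use uniform features on $[0,1]$, divide the interval into $m^2$ equal parts. Prepend a piecewise linear encoder into the probability simplex that agrees with the one-hot indicator of these parts outside a set of measure $\eta$. By (1), this changes the expected output by at most $\sqrt2\,L\eta$ on every graph, where $L$ is the constant of the network before the encoder is added. For small $\eta$, the resulting network $F$ satisfies
$$
\liminf_{N\to\infty}\big(\overline F_\rho(G_N)-\overline F_\rho(H_N)\big)\ge\tfrac12 .
$$
Together with (8) and the triangle inequality, this gives uniform error at least $1/4$ for every $q$-color network. $\square$
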